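# Probabilistic Temporal Logic over Finite Traces: Satisfiability up to a Tolerance Is Decidable for One Observer but Not for Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic constraints on finite traces have been read in two ways: as statements about the evolutions that remain possible after a prefix, and as proportions of the traces in a log. Both are conditional probabilities of an observer, who sees every variable in the first case and none in the second. We extend LTL$_f$ with arbitrarily nested probabilities of this kind. Models are finitely supported distributions on traces. An observer sees a chosen set of variables, recalls them perfectly, and notices when a trace ends. Exact satisfiability is undecidable, so we allow every threshold to be missed by $\varepsilon$. We prove that the problem is then decidable precisely when all operators refer to the same observer. For one observer, whatever it sees, an elementary-time algorithm works for every $\varepsilon>0$. For any two distinct observers, no algorithm exists for any $\varepsilon<1/2$.

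## Introduction

Declarative process models are commonly written in LTL$_f$, the linear temporal logic of finite traces (De Giacomo and Vardi 2013). To let such models express uncertainty, Maggi, Montali, and Peñaloza (2020) proposed two logics. In PLTL$_f$, with its *superposition* semantics, a probability refers to the steps still possible after the current prefix. In PLTL$_f^0$, with its *multiple-world* semantics, it is the proportion of traces that satisfy a formula. Both logics are decidable, and both confine the operator: the first weighs only the immediate successors of a node, and the second applies only at the start. A monitor needs more. It asks, in the middle of a case and having seen only part of the data, how likely the case is to end well.

Probabilities conditioned on observations are classical (Halpern and Tuttle 1993), but reasoning about them over time is hard. Model checking is undecidable for one agent with perfect recall (van der Meyden and Patra 2015). It is also undecidable for the recent logic of Carelli and Finkbeiner (2026), whose decidable fragments do not nest general thresholds. Even under full observation, satisfiability of PCTL is highly undecidable (Chodil and Kučera 2025). These results concern exact numbers, whereas thresholds mined from a log are estimates. We therefore ask which specifications can be checked for consistency up to a tolerance, in the spirit of Gao, Avigad, and Clarke (2012). We answer this for every set of observers. Throughout, models have finite support, and observers have perfect recall and see when a trace ends.

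Our first result is an algorithm for one observer, with no restriction on nesting, Boolean structure, or hidden variables. It covers the superposition reading, the multiple-world reading at arbitrary times, and every degree of observation between them. It also computes, to any precision, how far the thresholds of a specification must move to make it consistent. We know of no earlier satisfiability procedure, exact or approximate, for unrestricted probabilistic temporal formulas under partial observation.

Our second result is that any two distinct observers make the problem undecidable, for every tolerance below $1/2$. In particular, the two readings above cannot be combined. Two agents with perfect recall and common knowledge are a known source of undecidability (Halpern and Vardi 1989). However, our result holds even if one observer sees everything that the other sees, a condition that restores decidability in distributed synthesis (Finkbeiner and Schewe 2005). It also differs from the gap theorems for probabilistic automata, where transition probabilities are exact (Condon and Lipton 1989) or unknown but constant in time (Fijalkow et al. 2014). Here a fair coin may be replaced, after each history separately, by any coin with bias between $0.01$ and $0.99$.

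Full proofs are in Appendix A.

## Preliminaries

We fix notation for trees and recall the standard tools that we use.

**Probability Trees.** A *probability tree* is a finite rooted tree with weights $P(w)>0$, where the root has weight 1 and each inner node has the total weight of its children. Every node counts as its own ancestor and descendant. For a descendant $v$ of $w$, let $P(v|w)=P(v)/P(w)$. A *cut* below $w$ is a set of descendants of $w$ that meets every path from $w$ to a leaf exactly once.

Suppose that $S$ is a finite set and each non-root node $v$ carries a map $f_v:S\to S$. Let $f_{w,v}$ be the composition of the maps met on the way down from $w$ to $v$, with $f_{w,w}$ the identity. For vectors $z_v\in\mathbb R^S$ and a cut $\tau$ below $w$, put
$$\mathbb E_{w,\tau}[z]=\sum_{v\in\tau}P(v|w)\;z_v\circ f_{w,v}.$$
We write $\mathbb E_w[z]$ when $\tau$ is the set of children of $w$. The family $z$ is a *submartingale* if $z_w\le\mathbb E_w[z]$ at all inner nodes. In that case $z_w\le \mathbb E_{w,\tau}[z]$ for all cuts. Vector inequalities are coordinatewise, and $\|\cdot\|$ is the maximum norm.

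**Circulations.** Consider a finite digraph whose arcs have lower and upper bounds $l\le u\le\infty$. It has a circulation within these bounds iff, for every vertex set $X$, the sum of $l$ over arcs entering $X$ is at most the sum of $u$ over arcs leaving $X$ (Hoffman 1960).

**Decision Problems.** The existential theory of the reals is in PSPACE (Canny 1988). Halting is undecidable for two-counter machines started with both counters at zero (Minsky 1967).

## The Probabilistic Temporal Logic PLTL$_f^{obs}$

An *observer* is a finite set $O$ of propositional variables. Formulas are given by the following grammar, where $p$ is rational:
$$\varphi::=a\mid\neg\varphi\mid\varphi\wedge\varphi\mid\bigcirc\varphi\mid\varphi\,U\varphi\mid\circledcirc^O_{\ge p}\varphi .$$
The other comparisons, and $\top,\Diamond,\Box$, are the usual abbreviations.

A *trace* is a nonempty finite sequence $t_0\dots t_m$ of valuations. A *log* is a finite set of traces with positive probabilities that sum to 1. The *observation* of $O$ at position $i$ consists of $t_i\cap O$ and a bit telling whether $i=m$. Its *view* at $i$ is the sequence of observations at positions $0,\dots,i$.

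The LTL$_f$ connectives have their usual meaning, so $\bigcirc\psi$ fails at the last position. The formula $\circledcirc^O_{\ge p}\psi$ holds at position $i$ of $t$ iff, among the traces of the log with the same $O$-view at $i$, those satisfying $\psi$ at $i$ have conditional probability at least $p$. A log is a *model* of $\varphi$ if all its traces satisfy $\varphi$ at position 0.

If $V$ contains all variables in use, its views form a tree of evolutions, and $\circledcirc^V_{\ge p}\bigcirc$ is the one-step operator of PLTL$_f$. As in that logic, a node determines whether the trace ends there. The operator of PLTL$_f^0$ is $\circledcirc^\emptyset_{\ge p}\bigcirc$, evaluated at a dummy first position.

**Example 1.** A customer observes $O=\{\mathit{deliver},\mathit{claim}\}$, but not whether a parcel is lost. Let
$$\begin{aligned}\varphi_0:={}&\circledcirc^O_{\ge0.95}\Diamond\mathit{deliver}\ \wedge\ \circledcirc^O_{\ge0.1}\Diamond\mathit{claim}\ \wedge\\&\Box(\mathit{claim}\to\circledcirc^O_{\ge0.8}\mathit{lost})\ \wedge\ (\Diamond\mathit{lost}\to\Box\neg\mathit{deliver}).\end{aligned}$$
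Grouping the traces by their view at the first claim shows that at least 8% of the parcels are lost. Hence $\varphi_0$ is unsatisfiable.

We weaken thresholds according to their polarity, as D'Innocenzo, Abate, and Katoen (2012) do for PCTL.

**Definition 2.** For rational $\varepsilon$, the *relaxation* $\varphi^\varepsilon$ is defined by
$$(\neg\psi)^\varepsilon=\neg(\psi^{-\varepsilon}),\qquad(\circledcirc^O_{\ge p}\psi)^\varepsilon=\circledcirc^O_{\ge p-\varepsilon}\psi^\varepsilon.$$
It fixes variables and commutes with $\wedge,\bigcirc,U$. An algorithm decides *tolerant satisfiability* if, given $\varphi$ and $\varepsilon>0$, it halts, accepts if $\varphi$ is satisfiable, and rejects if $\varphi^\varepsilon$ is unsatisfiable.

By induction, $\varphi^\varepsilon$ implies $\varphi^{\varepsilon'}$ whenever $\varepsilon\le\varepsilon'$. Let $\mathsf{inc}(\varphi)$ be the infimum of the $\varepsilon\in[0,1]$ for which $\varphi^\varepsilon$ is satisfiable, or 1 if there is none. This is a temporal counterpart of the inconsistency measures of Potyka (2014).

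**Example 3.** For $0\le\varepsilon<0.1$, put $x=0.1-\varepsilon$ and $y=0.8-\varepsilon$. Then $\varphi_0^\varepsilon$ is satisfiable iff $xy\le0.05+\varepsilon$. A model gives probabilities $xy$, $x(1-y)$, and $1-x$ to the traces $(\emptyset,\{\mathit{claim},\mathit{lost}\},\emptyset)$, $(\emptyset,\{\mathit{claim}\},\{\mathit{deliver}\})$, and $(\emptyset,\{\mathit{deliver}\})$. Thus $\mathsf{inc}(\varphi_0)\approx0.016$.

Our main result follows from Theorems 13 and 17 below.

**Theorem 4.** *Let $\mathcal O$ be a nonempty set of observers. Tolerant satisfiability of PLTL$_f^{obs}$ formulas with observers in $\mathcal O$ is decidable iff $|\mathcal O|=1$.*

## Reasoning with One Observer

Fix a formula $\varphi$ whose only observer is $O$, and assume w.l.o.g. that $0<\varepsilon\le1$. We first replace logs by trees of approximate beliefs, and then describe these trees by certificates of bounded size.

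### Trees of Beliefs

Let $\mathsf{sub}$ consist of the subformulas of $\varphi$, the variables in $O$, and a symbol $\mathsf{END}$. An *atom* is a set $q\subseteq\mathsf{sub}$ that respects $\neg$ and $\wedge$. If $\mathsf{END}\in q$, we also require that $q$ contains no formula $\bigcirc\psi$, and contains $\psi_1U\psi_2$ iff it contains $\psi_2$. Write $q\to q'$ if $\mathsf{END}\notin q$ and, for the formulas in $\mathsf{sub}$:

- $\bigcirc\psi\in q$ iff $\psi\in q'$;
- $\psi_1U\psi_2\in q$ iff $\psi_2\in q$, or both $\psi_1\in q$ and $\psi_1U\psi_2\in q'$.

Let $Q$ be the set of atoms, $S=2^Q$, and $n=|S|$. We use the constants
$$\eta=\frac{\varepsilon}{110|Q|},\qquad\delta=\frac{\eta^2}{4n+6},\qquad N=\lceil|Q|/\delta\rceil .$$

A *type* $b$ consists of a nonempty set $Q_b\subseteq Q$ and a distribution $c_b$ on $Q_b$ whose values are multiples of $1/N$. The atoms of $Q_b$ must agree on $O$, on $\mathsf{END}$, and on every subformula $\circledcirc^O_{\ge p}\psi$. If they contain this subformula, we require $c_b(\{q:\psi\in q\})\ge p-\delta$. Otherwise we require $c_b(\{q:\psi\in q\})\le p+\delta$.

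The set $B$ of types is finite, and each type determines an observation. A type is *initial* if all its atoms contain $\varphi$, and *final* if they contain $\mathsf{END}$. We regard $c_b$ as the vector $(c_b(A))_{A\in S}$, and define
$$f_b(A)=\{q'\in Q_b: q\to q'\text{ for some }q\in A\}.$$

**Definition 5.** A *typed tree* is a probability tree in which every node $w$ has a type, whose data we denote by $Q_w,c_w,f_w$, such that

- (T1) siblings have different observations;
- (T2) $f_v(Q_w)=Q_v$ for every child $v$ of $w$.

The tree is *complete* if all its leaves are final. A node $w$ is *$\theta$-coherent* if $c_w\le\mathbb E_{w,\tau}[c]+\theta$ for every cut $\tau$ below $w$.

By (T2), final nodes are always leaves. The views of a model form a typed tree. The probability of a set of atoms can only grow in expectation when the set is replaced by its possible successors, which gives the following lemma.

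**Lemma 6.** *If $\varphi$ is satisfiable, there is a complete typed tree with an initial root and a $[0,1]$-valued submartingale $z$ such that $\|z_w-c_w\|\le\delta$ for all $w$.*

For the converse, we need a single distribution on hidden histories that fits the beliefs at all nodes. Coherence suffices, with an error independent of the depth. The statement resembles the existence of consistent prices in markets with transaction costs (Jouini and Kallal 1995).

**Lemma 7.** *If some complete typed tree with an initial root has only $27\eta$-coherent nodes, then $\varphi^\varepsilon$ has a model with rational probabilities.*

### Finite Certificates

Simply merging nodes of equal type would let rounding errors accumulate along cycles. The next lemma gives a bounded refinement of the types for which the errors cancel on average. It builds on averaging by occupation measures (Derman and Strauch 1966), appearance records (Gurevich and Harrington 1982), and flow estimates in the style of Solan and Vieille (2003).

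**Lemma 8.** *Consider a probability tree with labels in $B$, arbitrary maps $f_v:S\to S$, and a $[0,1]$-valued submartingale $z$. There are a colouring $\chi$ of the nodes and a vector $u_\alpha\in\mathbb R^S$ for each colour $\alpha$ such that, with $e_w=z_w-u_{\chi(w)}$:*

1. *the colour of a node determines its label and whether it is a leaf;*
2. *$\|e_w\|\le\delta$ for all $w$;*
3. *$\sum_{\chi(w)=\alpha}P(w)(e_w-\mathbb E_w[e])=0$ for every colour $\alpha$ of inner nodes;*
4. *the number of colours is at most an elementary function $N_1$ of $|B|$, $n$, and $1/\delta$.*

Merging the nodes of one colour creates a lottery among their continuations. A log cannot simply perform this lottery: its outcome would be extra information for the observer, contrary to (T1). We will remove lotteries by making different choices on different branches. This requires real branching, so we treat a long, nearly deterministic stretch as one step.

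**Definition 9.** A *segment* is a typed tree whose inner nodes form a nonempty path $w_0,\dots,w_m$, called its *spine*. Its leaves are called *exits*. We require:

- (S1) $P(w_m)\ge1-\eta$, and $P(v)\le1-\eta$ for every non-final exit $v$;
- (S2) $c_{w_i}\le c_{w_j}\circ f_{w_i,w_j}+2\eta$ for all $i\le j$;
- (S3) $c_{w_m}\le\mathbb E_{w_m}[c]+\eta$.

**Definition 10.** A *certificate* for a non-final type $b$ over a set $G\subseteq B$ has finitely many colours. Each colour $\alpha$ has a type, with distribution $c_\alpha$, and a vector $u_\alpha$ with $\|u_\alpha-c_\alpha\|\le2\delta$. A designated start colour has type $b$.

Each non-final colour $\alpha$ has a lottery, with probabilities $\lambda_o>0$, over finitely many *options*. An option $o$ consists of a segment whose root $w_0$ has the type of $\alpha$, a colour $\chi(v)$ of the matching type for each exit $v$, and a vector $\Delta_o$ with $\|\Delta_o\|\le2\delta$. We require:

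- (C1) the types of all exits belong to $G$;
- (C2) $\sum_o\lambda_o\Delta_o=0$ in each lottery;
- (C3) $u_\alpha+\Delta_o\le\sum_{v\text{ exit}}P(v)\,u_{\chi(v)}\circ f_{w_0,v}$ for each option $o$ of $\alpha$;
- (C4) every colour can reach a final colour in the Markov chain that draws an option and then an exit.

The certificate is *small* if it has at most $N_1$ colours, at most $n+N_1+1$ options per colour, and at most $(n^nN_1+1)\,|B|\,n^n(N+1)^n$ nodes per spine.

**Lemma 11.** *In the tree of Lemma 6, the type of each inner node has a small certificate over the set of types of its proper descendants.*

Call a type *realisable* if it labels the root of a complete typed tree whose root is $18\eta$-coherent and whose nodes are all $27\eta$-coherent. Final types are realisable by a single node.

**Lemma 12.** *If all types in $G$ are realisable and $b$ has a certificate over $G$, then $b$ is realisable.*

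The algorithm starts with the set $G$ of final types. It repeatedly adds a type that has a small certificate over $G$, and accepts iff the resulting set contains an initial type.

A small certificate has one of elementarily many discrete shapes. For each shape, the remaining conditions are polynomial constraints on $P,\lambda,u,\Delta$, so they are decidable in the existential theory of the reals. If $\varphi$ is satisfiable, Lemma 11 and induction on height put all types of the tree from Lemma 6 into $G$, and the algorithm accepts. If the algorithm accepts, Lemmas 12 and 7 give a model of $\varphi^\varepsilon$. This proves the positive half of Theorem 4.

**Theorem 13.** *Tolerant satisfiability of formulas with one observer is decidable in elementary time, with the observer given as part of the input. If the algorithm accepts, $\varphi^\varepsilon$ has a model with rational probabilities.*

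Such a model can then be found by enumeration. To approximate $\mathsf{inc}(\varphi)$, run the algorithm on $(\varphi^{k/m},1/m)$ for $k=0,\dots,m-1$. Let $k$ be the first accepted index, or $m$ if there is none. Then $|\mathsf{inc}(\varphi)-k/m|\le1/m$.

**Corollary 14.** *For formulas with one observer, $\mathsf{inc}(\varphi)$ is computable to any given precision.*

## Reasoning with Two Observers

With two observers, one can force each trace to toss coins, while the other compares the probabilities of two rare outcomes. As in the construction of Freivalds (1981), this compares the lengths of two runs of heads. After relaxation, however, the lengths are compared only up to a constant factor. We first show that such comparisons suffice for universal computation.

**Definition 15.** A *program* is a finite automaton over instructions $\mathsf{up}\,x$, $\mathsf{down}\,x$, and $\mathsf{check}\,x$, where $x$ ranges over finitely many registers. At an occurrence of $\mathsf{check}\,x$ in a word, let $I$ and $D$ count the instructions $\mathsf{up}\,x$ and $\mathsf{down}\,x$ since the previous $\mathsf{check}\,x$, or since the beginning. We require $I,D\ge1$ at all checks of all accepted words. A word is *exact* if $I=D$ at every check, and *$K$-sloppy* if $I/K\le D\le KI$ at every check.

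We store a number as the difference between the heights of two towers of exponentials, and make all towers grow at every step. The accumulated errors then never amount to one level of a tower.

**Lemma 16.** *From an integer $K\ge2$ and a two-counter machine $M$, one can compute a program with the following properties. If $M$ halts, the program accepts an exact word. If the program accepts a $K$-sloppy word, $M$ halts.*

We now express a program by a formula. Insert the new instructions $\mathsf{open}\,x;\mathsf{split}\,x$ at the beginning, for every $x$, and again after each $\mathsf{check}\,x$. Add a unique first transition labelled $\mathsf{start}$, and transitions labelled $\mathsf{stop}$ from the accepting states.

Let $O_1\ne O_2$. By symmetry, assume that there is a variable $h\in O_2\setminus O_1$, which will mean heads. Take further variables outside $O_1$ for the transitions $r$ of the program and for the *locations* $\mathit{idle},x^0,x^+,x^-$. An LTL$_f$ formula $\psi_{\rm run}$ states the following.

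- All remaining variables of $O_1\cup O_2$ are always false.
- Each position has exactly one transition and one location. The transitions form a path beginning with $\mathsf{start}$, and the first location is $\mathit{idle}$.
- A position is last iff its instruction is $\mathsf{stop}$, or it is $\mathsf{check}\,x$ and the location is $x^+$ or $x^-$.
- The location changes according to the table below, and otherwise stays the same. The instruction and the coin are read at the new position.

| Instruction | Old location | Heads | Tails |
|---|---|---|---|
| $\mathsf{open}\,x$ | $\mathit{idle}$ | $x^0$ | $\mathit{idle}$ |
| $\mathsf{split}\,x$ | $x^0$ | $x^+$ | $x^-$ |
| $\mathsf{up}\,x$ | $x^+$ | $x^+$ | $\mathit{idle}$ |
| $\mathsf{down}\,x$ | $x^-$ | $x^-$ | $\mathit{idle}$ |

Let $\mathit{check}_x$ be the disjunction of the transitions labelled $\mathsf{check}\,x$. Define $\Phi:=\psi_{\rm run}\wedge\Box(\psi_{\rm sync}\wedge\psi_{\rm coin}\wedge\psi_{\rm test})$, where
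$$\begin{aligned}
\psi_{\rm sync}&:=\textstyle\bigwedge_r\big(\bigcirc r\to\circledcirc^{O_1}_{\ge1}\bigcirc r\big),\\
\psi_{\rm coin}&:=\bigcirc\top\to\big(\circledcirc^{O_2}_{\ge1/2}\bigcirc h\wedge\circledcirc^{O_2}_{\ge1/2}\bigcirc\neg h\big),\\
\psi_{\rm test}&:=\textstyle\bigwedge_x\big((\mathit{check}_x\wedge\neg\bigcirc\top)\to(\circledcirc^{O_1}_{\ge1/2}x^+\wedge\circledcirc^{O_1}_{\ge1/2}x^-)\big).
\end{aligned}$$

**Theorem 17.** *Fix observers $O_1\ne O_2$ and a rational $0\le\varepsilon<1/2$. From a two-counter machine $M$ one can compute a formula $\Phi$ over these observers such that $\Phi$ is satisfiable if $M$ halts, and $\Phi^\varepsilon$ is unsatisfiable otherwise. The formula has no nested probabilistic operators and uses only the thresholds $1/2$ and $1$.*

The same proof works for $O_1=\emptyset$ with $O_2$ the set of all variables of $\Phi$. Thus the one-step operator of PLTL$_f$, together with multiple-world proportions at later times, already prevents us from distinguishing $\mathsf{inc}(\Phi)=0$ from $\mathsf{inc}(\Phi)\ge0.49$.

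The construction also marks two limits of Theorem 13: the tolerance cannot be dropped, and explicit conditioning cannot be added. For a variable $a$, let $\circledcirc^O_{\ge p}(\psi\mid a)$ condition on the current truth of $a$ as well as on the view, in the manner of the confidence of a rule. It is true if the condition has probability zero, and its threshold is relaxed as before.

**Corollary 18.** *For every single observer $O$, exact satisfiability is undecidable. If operators $\circledcirc^O_{\ge p}(\psi\mid a)$ with $a\notin O$ are allowed, tolerant satisfiability is also undecidable, for every fixed $0<\varepsilon<1/2$.*

## Conclusions

We have classified the sets of observers for which probabilistic specifications over finite logs can be checked up to a tolerance. Nesting and hidden variables are compatible with decidability, but a second observer is not.

Our algorithm is elementary but far from practical, and we have not determined the exact complexity. The undecidability proof uses the fact that observers see when a trace ends. We do not treat the variant in which this is hidden, nor logs of infinite support.

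## Appendix A: Proofs

### Proof of Lemma 6

Take a model and condition it on one view at position 0. The views extending this one, with their probabilities, form a probability tree satisfying (T1).

Each position of a trace determines the atom of formulas true there, with $\mathsf{END}$ marking the last position. Let $z_w$ be the conditional distribution of this atom given the view $w$, and let $Q_w$ be its support. Round each probability up or down to a multiple of $1/N$, keeping the sum equal to 1. This gives $c_w$ with $\|z_w-c_w\|\le|Q|/N\le\delta$, so $(Q_w,c_w)$ is a type. The root is initial and the leaves are final.

Every atom that occurs at a child has a predecessor at the parent, which gives (T2). A trace with a non-final view $w$ and an atom in $A$ continues to some child $v$ with an atom in $f_v(A)$. Hence $z$ is a submartingale. ∎

### Proof of Lemma 7

Let $\theta=27\eta$. Build a network with a hub and with vertices $(w,q)^-$ and $(w,q)^+$ for all nodes $w$ and $q\in Q_w$. The arc $(w,q)^-\to(w,q)^+$ has bounds $P(w)(c_w(q)-\theta)$ and $P(w)(c_w(q)+\theta)$. There are also arcs with bounds $0$ and $\infty$:

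- from $(w,q)^+$ to $(v,q')^-$, if $v$ is a child of $w$ and $q\to q'$;
- from the hub to $(w,q)^-$, if $w$ is the root;
- from $(w,q)^+$ to the hub, if $w$ is a leaf.

*A circulation exists.* We check Hoffman's inequality for a set $X$, and may assume that no unbounded arc leaves $X$. Put $A_w^\pm=\{q:(w,q)^\pm\in X\}$. Then $f_v(A_w^+)\subseteq A_v^-$ for each child $v$ of $w$. Call $w$ a *switch* if $A_w^+\ne A_w^-$. At every switch at least one bounded arc crosses the boundary of $X$, so it suffices to prove
$$\sum_{w\text{ switch}}P(w)\big(c_w(A_w^+)-\theta\big)\le\sum_{w\text{ switch}}P(w)\,c_w(A_w^-).\tag{1}$$

Let $\sigma=1$ if the hub is in $X$, and $\sigma=0$ otherwise. At each leaf $v$ we have $c_v(A_v^+)\le\sigma$, since $A_v^+$ is empty when $\sigma=0$. At each topmost switch $w$ we have $c_w(A_w^-)\ge\sigma$, since (T2) gives $A_w^-=Q_w$ when $\sigma=1$.

From a switch $w$, follow each branch to the next switch $v$, or to its leaf $v$ if there is no further switch. This defines a cut. The set $f_{w,v}(A_w^+)$ is contained in $A_v^-$ in the first case and in $A_v^+$ in the second. By coherence,
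$$P(w)\big(c_w(A_w^+)-\theta\big)\le\sum_{v\text{ next switch}}P(v)\,c_v(A_v^-)+\sigma\pi_w,$$
where $\pi_w$ is the probability of the branches whose last switch is $w$. The numbers $\pi_w$ add up to the total probability of the topmost switches. Summing over $w$ proves (1).

*The circulation gives a model.* Conservation makes all arc values nonnegative, and every cycle passes through the hub. The circulation therefore decomposes into weighted paths $(w_0,q_0)\dots(w_m,q_m)$ from the root to a leaf. Keeping only the variables of each $q_i$ gives a trace.

By (T1), its view at $i$ corresponds exactly to $w_i$. The trace thus determines the probabilistic formulas in each $q_i$, and then all of $q_i$ by backward induction. So distinct paths give distinct traces. Normalise their weights to obtain a log.

Put $\mu=|Q|\theta<1/2$. The flow through a set $A$ of atoms at $w$ differs from $P(w)c_w(A)$ by at most $P(w)\mu$. Hence the conditional probability of $A$ given $w$ differs from $c_w(A)$ by at most $2\mu/(1-\mu)\le4\mu$. Since $\delta+4\mu<\varepsilon$, we can perturb the weights to rational ones and keep all these differences below $\varepsilon-\delta$.

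We claim that, for each subformula $\psi$ and each position $i$ of each trace,
$$\psi^{-\varepsilon}\text{ holds}\ \Longrightarrow\ \psi\in q_i\ \Longrightarrow\ \psi^\varepsilon\text{ holds}.$$
We use induction on $\psi$. Variables and the LTL$_f$ connectives follow from the definitions of atoms and of $\to$. If $\circledcirc^O_{\ge p}\psi\in q_i$, the atoms containing $\psi$ have conditional probability greater than $p-\varepsilon$, and hence so does $\psi^\varepsilon$. If $\circledcirc^O_{\ge p}\psi\notin q_i$, they have conditional probability less than $p+\varepsilon$, and hence so does $\psi^{-\varepsilon}$. This proves the claim. As the root is initial, the log is a model of $\varphi^\varepsilon$. ∎

### Proof of Lemma 8

Assume that the tree has more than one node, the other case being trivial.

*Parameters.* Put $\kappa=\delta/(3n+1)$ and
$$R(\gamma)=2|B|\,n!\,(2n+1)(1+1/\gamma)^n.$$
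Let $\gamma_{n+1}$ be the largest power of $1/2$ not exceeding $\kappa$. For $i=n,\dots,1$, put $r_i=\kappa/(3R(\gamma_{i+1}))$, and let $\gamma_i$ be the largest power of $1/2$ with $3\gamma_i<\kappa r_i^2/n$. Note that $\gamma_i\le r_i\le\gamma_{i+1}$.

*Lists.* Give each node $w$ an ordering $s_1(w),\dots,s_n(w)$ of $S$, chosen arbitrarily at the root. For a child $v$ of $w$, take the images $f_v(s_1(w)),\dots,f_v(s_n(w))$, keep only first occurrences, and append the missing elements.

Let $k(v)=0$ if $v$ is the root or a leaf. Otherwise let $k(v)$ be the largest $k$ for which the first $k$ images are distinct. Put $C_i=\{v:k(v)\le i\}$. For $j\le i$ and a child $v$ of $w$, we have:

**(L)** If $v\notin C_{i-1}$, then $f_v(s_j(w))=s_j(v)$. If $v\in C_{i-1}$ is not a leaf, then $f_v(s_j(w))$ is among the first $i-1$ entries of the list of $v$.

Let $Z_i(w)=(z_w(s_j(w)))_{j\le i}$. Define a set $D_i$ from the root downwards. It contains $C_{i-1}$. It also contains each $v\in C_i\setminus C_{i-1}$ with $\|Z_i(v)-Z_i(w)\|>r_i$, where $w$ is the closest proper ancestor of $v$ in $D_i$. We obtain a chain
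$$C_0\subseteq D_1\subseteq C_1\subseteq\dots\subseteq D_n\subseteq C_n,$$
whose last member contains all nodes.

*Colours.* The *$\gamma$-profile* of $w$ records its label, its list, whether it is a leaf, the first member of the chain containing it, and $z_w$ rounded down to multiples of $\gamma$. There are at most $R(\gamma)$ such profiles.

The colour of $w$ records, for each $i\in\{1,\dots,n\}$, the $\gamma_i$-profile of its closest ancestor in $D_i$ and the $\gamma_{i+1}$-profile of its closest ancestor in $C_i$. In particular it records the $\gamma_{n+1}$-profile of $w$ itself, which gives item 1. There are at most $N_1=R(\gamma_1)^{2n}$ colours. The recursion gives $\log(1/\gamma_1)\le n^{O(n)}\log(2|B|/\delta)$, which proves item 4.

For $Y\in\{D_i,C_i\}$, the colour of $w$ determines the colour of its closest ancestor $v$ in $Y$. Indeed, their entries agree for the members of the chain up to $Y$. The later entries of $v$ are coarsenings of its own recorded profile.

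*The vectors $u$.* For a leaf colour, let $u_\alpha$ be the rounded vector in its $\gamma_{n+1}$-profile. For an inner colour, item 3 says that $u_\alpha(s)$ equals a constant plus a convex combination of values $u_{\alpha'}(s')$. These combinations define a Markov chain on pairs $(\alpha,s)$. Every pair can reach a leaf colour, by following a branch of the tree. The linear system therefore has a unique solution, which we take as $u$. Only item 2 remains.

*A telescoping identity.* Let $Y\in\{D_i,C_i\}$ and $j\le i$. For an inner node $w\in Y$, let $Y(w)$ be the cut of its closest proper descendants in $Y$. For each colour $\alpha$ of inner nodes of $Y$,
$$\sum_{\chi(w)=\alpha}P(w)\,e_w(s_j(w))=\sum_{\chi(w)=\alpha}\ \sum_{v\in Y(w)}P(v)\,e_v\big(f_{w,v}(s_j(w))\big).\tag{2}$$
To see this, consider the nodes whose closest ancestor in $Y$ has colour $\alpha$. They form a union of inner colour classes. Add up item 3 for these classes, each taken at the $j$-th entry of its list. By (L), the terms of all nodes outside $Y$ cancel.

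Let $E_i$ be the maximum of $\|e_w\|$ over leaves and of $|e_w(s_j(w))|$ over $w\in C_i$ and $j\le i$. Then $E_0\le\kappa$. We prove $E_i\le E_{i-1}+3\kappa$, which gives $E_n\le\delta$. Fix $j\le i$ and abbreviate $e(w)=e_w(s_j(w))$. We bound $e$ from above. The same argument applies to $-e$.

*Step 1: nodes of $D_i$.* Write $|\cdot|$ for the Euclidean norm, and put
$$g(w)=e(w)+\tfrac\kappa n|Z_i(w)|^2.$$
Let $M$ be the maximum of $g$ over the inner nodes of $D_i$, attained at a node of colour $\alpha$. Nodes of this colour share their $\gamma_i$-profile, so $g\ge M-3\gamma_i$ on all of them.

For such a node $w$ and $v\in D_i(w)$, put $Z=Z_i(w)$ and $Z_v'=(z_v(f_{w,v}(s_l(w))))_{l\le i}$. The mean of $Z'_v$ is at least $Z$ coordinatewise, and $Z\ge0$. Expanding the squares gives
$$|Z|^2\le\sum_{v\in D_i(w)}P(v|w)\big(|Z_v'|^2-|Z_v'-Z|^2\big).$$
Together with (2), this shows that $M-3\gamma_i$ is at most a weighted average of the numbers
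$$e_v\big(f_{w,v}(s_j(w))\big)+\tfrac\kappa n\big(|Z_v'|^2-|Z_v'-Z|^2\big).$$

If $v\notin C_{i-1}$, then (L) and the definition of $D_i$ bound this number by $M-\kappa r_i^2/n<M-3\gamma_i$. If $v\in C_{i-1}$, then (L) bounds it by $E_{i-1}+\kappa$. Hence $M-3\gamma_i\le E_{i-1}+\kappa$. It follows that $e\le E':=E_{i-1}+2\kappa$ on $D_i$.

*Step 2: nodes of $C_i$.* Fix a colour $\alpha$ of inner nodes of $D_i$. Let $W$ consist of the nodes of $C_i$ whose closest ancestor in $D_i$ has colour $\alpha$. The colour of $w\in W$ is determined by $\alpha$ and the $\gamma_{i+1}$-profile of $w$. So $W$ is a union of at most $R(\gamma_{i+1})$ colour classes.

On $W$, the values $z_w(s_j(w))$ lie in an interval of length $2r_i+\gamma_i\le3r_i$. Thus the values of $e$ on each class lie in an interval of length $3r_i$, and these intervals have total length at most $\kappa$.

Suppose that $\max_We>E'+\kappa$. Choose a number $a$ with $E'<a<\max_W e$ outside all these intervals. Then $H=\{w\in W:e(w)>a\}$ is a nonempty union of colour classes. Apply (2) with $Y=C_i$ to these classes. Both sides have the same total weight, so
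$$\sum_{w\in H}P(w)\big(e(w)-a\big)=\sum_{w\in H}\ \sum_{v\in C_i(w)}P(v)\Big(e_v\big(f_{w,v}(s_j(w))\big)-a\Big).$$

Each $v$ occurs at most once on the right. If $v\in D_i$, its term is negative by (L) and Step 1. Otherwise $v\in W$, and its term is $P(v)(e(v)-a)$, which is negative unless $v\in H$. So every positive term on the right also occurs on the left. All terms on the left are positive, and the term of a node of least depth in $H$ does not occur on the right. This is a contradiction.

Every inner node of $C_i$ lies in some such set $W$. Hence $E_i\le E'+\kappa=E_{i-1}+3\kappa$. ∎

### Proof of Lemma 11

*Cutting the tree into segments.* For an inner node $w$, the inner descendants $v$ with $P(v|w)>1-\eta$ form a path, because $\eta<1/2$. Take this path with all its children, and condition the probabilities on $w$. Then (S1) holds. For spine nodes with $i\le j$, the submartingale property and $0\le z\le1$ give
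$$z_{w_i}\le z_{w_j}\circ f_{w_i,w_j}+\eta.$$
As $\|z-c\|\le\delta\le\eta/2$, this yields (S2). Similarly, $z_{w_m}\le\mathbb E_{w_m}[z]$ yields (S3).

Start at the given node and repeat this construction at every non-final exit. The roots and exits of the segments form a probability tree with the composed maps, and $z$ is a submartingale on it. Apply Lemma 8 to this tree, with types as labels.

The options of an inner colour $\alpha$ are the segments at the nodes $w$ of that colour. Their probabilities are proportional to $P(w)$, and their vectors are $\Delta=e_w-\mathbb E_w[e]$. Item 2 of Lemma 8 gives both norm bounds, and item 3 gives (C2). Condition (C3) holds because
$$u_\alpha+\Delta=z_w-\mathbb E_w[z]+\mathbb E_w[u_\chi]\le\mathbb E_w[u_\chi].$$
Condition (C1) is immediate, and (C4) follows by tracing a branch to a leaf.

*Making the certificate small.* By Carathéodory's theorem, we can keep at most $n+N_1+1$ options per colour while preserving both the mean of $\Delta$ and the distribution of the exit colour.

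It remains to shorten each segment. The *signature* of an exit $v$ is the pair $(f_{w_0,v},\chi(v))$. Conditions (C1), (C3), and (C4) depend on a segment only through the total probability of each signature. A *side exit* is an exit whose parent is not $w_m$. For each signature, move the probability of all its side exits to one of them, delete the others, and recompute the weights on the spine. Side exits have total probability at most $\eta$, so the result is still a segment. It has at most $n^nN_1$ side exits.

For a spine node $w_j$ and $A'\in S$, define
$$\nu_j(A')=\max\{c_{w_i}(A): i\le j,\ f_{w_i,w_j}(A)=A'\}.$$
Condition (S2) says that $\nu_j\le c_{w_j}+2\eta$ for all $j$. The *state* of $w_j$ consists of its type, $f_{w_0,w_j}$, and $\nu_j$. There are at most $|B|n^n(N+1)^n$ states. The state of $w_{j+1}$ is determined by its type and the state of $w_j$.

Suppose that $w_j$ and $w_{j'}$ have the same state, with $j<j'$, and that none of $w_j,\dots,w_{j'-1}$ has a side exit. Replace the subtree at $w_j$ by the subtree at $w_{j'}$. This preserves (T1), (T2), the states of the remaining spine nodes, and the signatures and probabilities of all exits. When no such replacement is possible, the spine satisfies the required bound. ∎

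### Proof of Lemma 12

Let $g_k(\alpha)$ be the probability that the chain of (C4), started at $\alpha$, has not reached a final colour within $k$ steps. Choose $\ell$ such that $g_\ell\le1/2$ at the start colour.

We build a typed tree in $\ell$ rounds, beginning with a single node of the start colour. Let $F_d$ be the set of non-final leaves after $d$ rounds. The next round chooses one option $o(v)$ for each $v\in F_d$ and identifies $v$ with the root of its segment. Call the roots and exits of these segments *joints*. For each $d<\ell$, we will ensure
$$\Big\|\sum_{v\in F_d\text{ below }w}P(v|w)\,\Delta_{o(v)}\circ f_{w,v}\Big\|\le4(n+1)\delta(1-\eta)^{d-d'}\tag{3}$$
for all $d'\le d$ and $w\in F_{d'}$. For each $d\le\ell$, we will also maintain
$$\sum_{v\in F_d}P(v)\,g_{\ell-d}(\chi(v))\le1/2.\tag{4}$$

*Choosing the options.* We use iterated rounding, as in Beck and Fiala (1981) and Bárány and Grinberg (1981). For an option $o$, let $g_o$ be the mean of $g_{\ell-d-1}$ over its exits. Give each $v\in F_d$ its own copy $(\lambda_{v,o})_o$ of the lottery of its colour. For a joint $w$, put
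$$\Gamma_w=\sum_{v\in F_d\text{ below }w}P(v|w)\sum_o\lambda_{v,o}\,(\Delta_o\circ f_{w,v},\ g_o)\in\mathbb R^{n+1}.$$
Initially its first $n$ coordinates vanish, by (C2). Call a lottery *undecided* if it has at least two options of positive probability.

Process the joints of $F_d,F_{d-1},\dots,F_0$ in this order. Suppose that more than $n+1$ lotteries below the current joint $w$ are undecided. Each allows weight to be shifted between two of its options, and some nonzero combination of these shifts leaves $\Gamma_w$ unchanged. Move in that direction until a positive weight becomes zero. Repeat until at most $n+1$ lotteries below $w$ are undecided.

These moves also preserve $\Gamma_{w'}$ for every ancestor joint $w'$, because the contribution of the subtree of $w$ to $\Gamma_{w'}$ is a linear function of $\Gamma_w$. After processing the root, resolve each remaining lottery by an option of least $g_o$ in its support. This does not increase the last coordinate of $\Gamma$ at the root, so (4) holds for $d+1$.

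Just after $w\in F_{d'}$ is processed, the first $n$ coordinates of $\Gamma_w$ are still zero. At most $n+1$ lotteries below $w$ change afterwards. The lottery at $v$ changes these coordinates by at most $4\delta P(v|w)$ in total, and $P(v|w)\le(1-\eta)^{d-d'}$ by (S1). This proves (3).

*Coherence after $\ell$ rounds.* For each joint $w$, put
$$\zeta_w=u_{\chi(w)}+\sum_vP(v|w)\,\Delta_{o(v)}\circ f_{w,v},$$
where $v$ ranges over the descendants of $w$ in $F_0\cup\dots\cup F_{\ell-1}$. By (C3), $\zeta$ is a submartingale on the tree of joints. By (3),
$$\|\zeta_w-c_w\|\le2\delta+4(n+1)\delta/\eta\le\eta.$$
Hence $c_w\le\mathbb E_{w,\tau}[c]+2\eta$ whenever the cut $\tau$ consists of joints.

Now let $\tau$ be any cut below a joint $w$. Take the topmost segments below $w$ whose spines meet $\tau$. If such a segment has root $w_0$ and $w_j\in\tau$, then (S1) and (S2) give
$$P(w_j|w_0)\,c_{w_j}\circ f_{w_0,w_j}\ge c_{w_0}-3\eta.$$
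For all these segments, replace the part of $\tau$ below $w_0$ by $w_0$. This produces a cut of joints and increases $\mathbb E_{w,\tau}[c]$ by at most $3\eta$. Thus all joints are $5\eta$-coherent.

Next consider a cut below a spine node $w_i$. If it meets the same spine, the estimate above bounds the loss by $3\eta$. Otherwise it contains a cut below each child of $w_m$. We then lose at most $2\eta$ by (S2), $\eta$ by (S3), $5\eta$ below these children, and $\eta$ by discarding the side exits. So all nodes are $9\eta$-coherent.

*Completing the tree.* By (C1), every node of $F_\ell$ has a realisable type. Replace each such node by a tree witnessing this. The result is a complete typed tree, and the nodes of the attached trees are $27\eta$-coherent.

Consider a cut below any other node $w$. Wherever it enters an attached tree, replace that part of the cut by the root of the attached tree. This increases $\mathbb E_{w,\tau}[c]$ by at most $18\eta$ times the probability of reaching $F_\ell$ from $w$. Hence $w$ is $27\eta$-coherent. For the root, this probability is at most $1/2$ by (4), so the root is $18\eta$-coherent. ∎

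### Proof of Lemma 16

Say that a register *holds* $v$ if it has received $v$ instructions $\mathsf{up}$ and no instruction $\mathsf{down}$ since its last check. We write programs as regular expressions. Two auxiliary registers $y,y'$ hold 0 before and after each use of $\mathsf{exp}$ and $\mathsf{leq}$:
$$\begin{aligned}
\mathsf{move}(x,x',d):={}&(\mathsf{down}\,x;(\mathsf{up}\,x')^d)^+;\ \mathsf{check}\,x\\
\mathsf{exp}(x):={}&\mathsf{up}\,y;\ \big(\mathsf{down}\,x;\mathsf{move}(y,y',K^4);\mathsf{move}(y',y,1)\big)^+;\\&\mathsf{check}\,x;\ \mathsf{move}(y,x,1)\\
\mathsf{leq}(x,x'):={}&(\mathsf{down}\,x;\mathsf{up}\,y;\mathsf{down}\,x';\mathsf{up}\,y')^+;\ (\mathsf{down}\,x';\mathsf{up}\,y')^*;\\&\mathsf{check}\,x;\ \mathsf{check}\,x';\ \mathsf{move}(y,x,1);\ \mathsf{move}(y',x',1).
\end{aligned}$$

Let $x,x'$ hold $v,v'\ge1$. In an exact word, $\mathsf{exp}(x)$ replaces $v$ by $K^{4v}$. The macro $\mathsf{leq}(x,x')$ has an exact execution iff $v\le v'$, and this execution restores both values.

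In a $K$-sloppy word, $\mathsf{move}$ multiplies the transferred value by a factor in $[d/K,dK]$. The outer loop of $\mathsf{exp}(x)$ runs $m\in[v/K,Kv]$ times. Its result therefore lies in
$$[K^{2m-1},K^{6m+1}]\subseteq[K^{v/K},K^{7Kv}].$$
A $K$-sloppy execution of $\mathsf{leq}(x,x')$ implies $v\le K^2v'$, and multiplies each value by a factor in $[K^{-2},K^2]$.

The program first loads a constant $v_0\ge1$ into registers $x_0,x_1,x_2$. Let $k_i$ be the number of executions of $\mathsf{exp}(x_i)$ so far. Counter $i\in\{1,2\}$ of $M$ is represented by $k_i-k_0$. The program follows the control graph of $M$ and accepts at its halting state. For each transition, it first applies $\mathsf{exp}$ to all three registers and then continues as follows.

- To increment counter $i$, it applies $\mathsf{exp}(x_i)$.
- To decrement counter $i$, it applies $\mathsf{exp}$ to the other two registers and then runs $\mathsf{leq}(x_0,x_i)$.
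- To take the zero branch of a test of counter $i$, it runs $\mathsf{leq}(x_i,x_0)$.

All checks have $I,D\ge1$. Exact values increase strictly with $k_i$, so a halting run of $M$ gives an exact accepted word.

For the converse, put $J=7K^3$ and choose $v_0$ with $K^{v_0/J}\ge2J^2v_0$. Define
$$a_0=b_0=v_0,\qquad a_{k+1}=K^{a_k/J},\qquad b_{k+1}=K^{Jb_k}.$$
At most one $\mathsf{leq}$ occurs between consecutive applications of $\mathsf{exp}$ to a register. By induction, in a $K$-sloppy word the $k$-th application returns a value in $[a_k,b_k]$.

We claim that $a_{k+1}\ge2J^2b_k$ for all $k$. This holds for $k=0$ by the choice of $v_0$. If it holds for $k$, then $b_{k+1}\ge a_{k+1}\ge2J^2$, and so
$$a_{k+2}\ge K^{2Jb_k}=b_{k+1}^2\ge2J^2b_{k+1}.$$

Both arguments of each $\mathsf{leq}(x_i,x_j)$ are unaltered results of $\mathsf{exp}$. If $k_i>k_j$, their ratio is at least $2J^2>K^2$, which is impossible. Hence $k_i\le k_j$. It follows that the represented counters never become negative, and that a zero branch is taken only when the counter is zero. A $K$-sloppy accepted word thus describes a halting run of $M$. ∎

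### Proof of Theorem 17

Put $\beta=1/2-\varepsilon$, and choose an integer $K\ge2$ with $(1-\beta)^K\le\beta^3$. Build $\Phi$ from the program of Lemma 16.

Suppose that $M$ halts. Take an accepting path for an exact word, and generate traces along it with independent fair coins. This finite log satisfies $\psi_{\rm run}$, and satisfies $\psi_{\rm sync}$ and $\psi_{\rm coin}$ everywhere. Consider a check of $x$, and let $m$ be the probability moved to $x^0$ by the preceding $\mathsf{open}\,x$. The locations $x^+$ and $x^-$ have probabilities $m2^{-I-1}$ and $m2^{-D-1}$. These are equal, so $\psi_{\rm test}$ holds too.

Conversely, take a model of $\Phi^\varepsilon$. All traces that continue after position $i$ have the same $O_1$-view at $i$. Two different next transitions cannot both have conditional probability at least $1-\varepsilon>1/2$. By $\psi_{\rm sync}^\varepsilon$, all traces therefore follow prefixes of one path of the program.

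The $O_2$-view now determines the location. Summing $\psi_{\rm coin}^\varepsilon$ over views gives the following property.

**(∗)** Among the traces that are in a given location at position $i$ and continue, each outcome of the next coin has a share between $\beta$ and $1-\beta$.

In particular, $\mathit{idle}$ has positive probability at every position of the path. Idle traces end only at $\mathsf{stop}$, so the path is accepting.

Consider a check of $x$. Just before the preceding $\mathsf{open}\,x$, no continuing trace was in $x^0$, $x^+$, or $x^-$. That instruction moved some probability $m>0$ to $x^0$. By (∗), the probabilities $m^\pm$ of $x^\pm$ at the check satisfy
$$m\beta^{I+1}\le m^+\le m(1-\beta)^{I+1},\qquad m\beta^{D+1}\le m^-\le m(1-\beta)^{D+1}.$$
These traces are exactly the ones that end here, and they share an $O_1$-view. So $\psi_{\rm test}^\varepsilon$ gives $m^+\ge\beta m^-$. As $D\ge1$,
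$$(1-\beta)^{I+1}\ge\beta^{D+2}\ge\beta^{3D}\ge(1-\beta)^{KD}.$$
Thus $I\le KD$, and symmetrically $D\le KI$. The accepted word is $K$-sloppy, so $M$ halts by Lemma 16. ∎

### Proof of Corollary 18

The previous proof uses $O_2$ only to obtain (∗). Take $O_1=O$ and $h\notin O$, and let $a$ range over the locations.

For the first claim, take $\varepsilon=0$ and replace $\psi_{\rm coin}$ by
$$\bigcirc\top\to\Big(\circledcirc^O_{=1/2}\bigcirc h\ \wedge\ \bigwedge_a\circledcirc^O_{=1/2}(a\leftrightarrow\bigcirc h)\Big).$$
Among the continuing traces, let $p$ and $p'$ be the probabilities of $a\wedge\bigcirc h$ and $a\wedge\bigcirc\neg h$. Given the first conjunct, $a\leftrightarrow\bigcirc h$ has probability $p+1/2-p'$. Hence $p=p'$, which is (∗) with $\beta=1/2$.

For the second claim, replace $\psi_{\rm coin}$ by
$$\bigcirc\top\to\bigwedge_a\Big(\circledcirc^O_{\ge1/2}(\bigcirc h\mid a)\wedge\circledcirc^O_{\ge1/2}(\bigcirc\neg h\mid a)\Big),$$
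whose relaxation states (∗) directly. Independent fair coins satisfy both replacements, so the rest of the proof of Theorem 17 applies unchanged. ∎
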